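# The Minimax Regret of Distributed Learning from Informative Global Feedback

Claude

*Autonomous unpublished manuscript*

*Abstract*—**A team of agents repeatedly chooses a joint action. The agents cannot communicate or see each other's actions, and each receives its own noisy copy of the team reward. Xu, Tekin, Zhang and van der Schaar call the reward informative if the agents split into groups whose best actions do not depend on the other groups. We determine the minimax regret for such rewards, up to logarithmic factors, for every group structure and every horizon. One distributed algorithm attains it without knowing the gaps or the horizon, and the lower bound holds even for a central controller. For $N$ single-agent groups with $K$ actions each, gap $\Delta$, reward range $\Gamma$ and a long horizon $T$, the answer is**
$$\Theta\Big(\frac{NK\ln T}{\Delta}\Big)+\tilde\Theta\Big(\min\Big\{\frac{\Gamma K}{\Delta^2},\frac{K^{(N+1)/2}}{\Delta}\Big\}\Big),$$
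**where the second term does not depend on $T$. The earlier bound was $O(NK\Gamma\ln T/\Delta^2)$ and required knowledge of $\Delta$.**

*Index Terms*—**Multi-agent learning, multi-armed bandits, global feedback, reward informativeness, minimax regret.**

## I. Introduction

When a team learns from a single overall reward, each agent must separate the effect of its own action from that of actions it cannot see. Private observation errors make this harder, because agents who follow the same rule on different data stop agreeing about what is being played. Xu, Tekin, Zhang and van der Schaar [1] avoid such disagreement with an exploration schedule that ignores the data.

Their most general guarantee is Theorem 4 of [1], whose setting includes those of their Theorems 2 and 3. Suppose that each group has a best action that beats its other actions by at least $\Delta$, whatever the other groups do. Let $L$ be the total number of group actions and $\Gamma$ the range of the mean reward. With a schedule tuned to $\Delta$, they obtain
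$$R(T)=O(\Gamma L\ln T/\Delta^2).\tag{1}$$

In this paper we replace (1) by the optimal rate. Let the groups have $S_1\ge\dots\ge S_M$ actions. We prove that, up to logarithmic factors, the minimax regret at every horizon is
$$B_T=\max_{1\le j\le M}\ \min\Big\{\Gamma t_j,\ \sqrt{S_1\cdots S_j\,t_j}\Big\},\qquad t_j=\min\{T,\ S_j/\Delta^2\}.\tag{2}$$
We also show that the coefficient of $\ln T$ is $\Theta(L/\Delta)$, with no logarithmic loss.

Formula (2) can be read as follows. For about $t_j$ slots, none of the $j$ largest groups can identify its best action. During that time they face an essentially unstructured problem with $S_1\cdots S_j$ arms. An optimal algorithm must therefore keep the regret low on a product set that shrinks at unknown times, although no agent knows the current joint action.

We achieve this with a veto procedure. Agents withdraw from a proposed change on the basis of private data. The thresholds ensure that whatever part of the proposal survives is an improvement, so the agents never have to agree on the outcome.

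Section II reviews earlier work and Section III gives the model. Section IV states the lower bound. Section V presents the algorithm and the main theorem. Section VI evaluates (2) in examples, and Section VII concludes. The longer proofs are in the appendices.

## II. Related Works

A central controller can treat each joint action as an arm [2], [3], at a cost proportional to the number of joint actions. For hidden actions and private rewards, Chang, Jafarnia-Jahromi and Jain [4] dispense with knowledge of the gap by letting exploration grow slightly faster than $\ln T$. Their scheme has recently been refined for Bernoulli and heavy-tailed rewards [5], [6]. Chang and Lu [7] obtain logarithmic regret when actions are visible. These regret bounds do not exploit informativeness. L. Xu, Nguyen and Chang [8] study arm identification under the same information constraints.

The closest centralized work is that of Zimmert and Seldin [9] on factored bandits, which generalize rank-one bandits [10]. Their uniform identifiability condition coincides with informativeness. Their regret bound is a factor $\kappa$ above their lower bound, where $\kappa$ measures nonadditivity and can be of order $\Gamma/\Delta$. They leave the removal of this factor open. Informative rewards are also unimodal, so a central controller can asymptotically confine exploration to the neighbors of the optimum [11], [12]. None of these results identifies the finite-time cost (2).

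Several of our ingredients have precedents:

- Independent randomization across factors, and the additive instance in Theorem 1(b), come from [9].
- Testing only the neighbors of a candidate follows [11].
- Widening confidence radii so that one agent's evidence implies another's appears in [8].
- Signaling through rewards is standard in collision models [13].
- Experimenting around a baseline action is the principle of payoff-based dynamics [14].
- Squaring the horizon between epochs is used in [15].

| | Allows private errors | Needs $\Delta$ | Order of the regret bound |
|---|---|---|---|
| DisCo-FI [1] | Yes | Yes | $NK\Gamma\ln T/\Delta^2$ |
| mDSEE [4] | Yes | No | $K^N\Gamma\,\omega(\ln T)$ plus a gap-dependent term |
| UCB1 [3] | No | No | $K^N\ln T/\Delta$ |
| TEA [9] | No | No | $\kappa NK\ln T/\Delta$ (leading term) |
| This paper | Yes | No | $NK\ln T/\Delta+\tilde O(\min\{\Gamma K/\Delta^2,K^{(N+1)/2}/\Delta\})$ |

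TABLE I. Guarantees for $N$ single-agent groups with $K$ arms each.

## III. System Model

Agent $i\in\{1,\dots,N\}$ has a finite set $\mathcal A_i$ of at least two arms. For a set $G$ of agents, write $\mathcal A_G=\prod_{i\in G}\mathcal A_i$.

In slot $t$ the agents play a joint arm $a(t)$, and agent $i$ observes only $r_t^i\in[0,1]$. Given the past and all choices made in slot $t$, each $r_t^i$ has mean $\mu(a(t))$. The observations of different agents may be arbitrarily dependent. This covers the bounded rewards and errors of [1] after rescaling.

With $a^*$ the best joint arm, put
$$\rho(a)=\mu(a^*)-\mu(a),\qquad R(T)=\mathbb E\sum_{t\le T}\rho(a(t)).$$

The agents know the arm sets and a partition into groups $g_1,\dots,g_M$. Let $S_m=|\mathcal A_{g_m}|$, ordered so that $S_1\ge\dots\ge S_M$, and let
$$L=\sum_m S_m,\qquad G_j=g_1\cup\dots\cup g_j,\qquad P_j=S_1\cdots S_j.$$
On a joint arm, a subscript $i$ denotes an agent's component and a subscript $m$ denotes a group's component.

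No messages are exchanged at run-time. The members of a group may fix a common sequence of random draws beforehand. When all groups are single agents, this is just private randomization.

*Definition 1:* For $0<\Delta\le\Gamma\le1$, the class $\mathcal M(\Delta,\Gamma)$ consists of all $\mu$ with $\max_a\rho(a)\le\Gamma$ and
$$\mu(a_m^*,x)-\mu(b,x)\ge\Delta$$
for every group $m$, every $b\in\mathcal A_{g_m}\setminus\{a_m^*\}$ and every choice $x$ of the other groups.

This is partial informativeness in the sense of [1], where $L,\Delta,\Gamma$ are written $L_3,\Delta_{PI}^{min},\Delta^{max}$. Single-agent groups give full informativeness. Besides $B_T$, we use
$$H=\sum_m\sum_{b\ne a_m^*}\frac1{\rho(b,a^*_{-m})}\le\frac L\Delta,\qquad y_T=\min\Big\{\Gamma T,\sqrt{LT},\frac L\Delta\Big\}.$$
Throughout, $C$ denotes a universal constant whose value may change from line to line.

*Lemma 1:* If $\mathcal M(\Delta,\Gamma)$ is nonempty, then $\Gamma\le B_T$ and $y_T\le10B_T$.

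*Proof:* The first claim follows from $t_1\ge1$. For the second, we may assume $B_T<\Gamma T$. Correcting the groups one at a time, starting from a joint arm in which all are wrong, shows that $\Gamma\ge M\Delta$. Also $P_m\ge2^{m-1}S_m$.

If $t_m=T$, then $B_T\ge\sqrt{P_mT}$, so $S_mT\le2^{1-m}B_T^2$. These $S_m$ sum to at most $2B_T^2/T$.

If $t_m<T$, then $B_T\ge(S_m/\Delta)\min\{M,2^{(m-1)/2}\}$. These $S_m$ sum to at most $\Delta B_T\sum_m(1/M+2^{(1-m)/2})\le5\Delta B_T$.

One of the two sums is at least $L/2$. Hence $\sqrt{LT}\le2B_T$ or $L/\Delta\le10B_T$. ∎

## IV. Limits of Centralized Learning

We first bound the performance of a controller that chooses the whole joint arm, sees every observation, and knows $\Delta$, $\Gamma$ and $T$.

*Theorem 1:* Let $2M\Delta\le\Gamma\le1/2$, and let all agents observe the same Bernoulli reward. The worst-case regret $\bar R$ of any centralized algorithm over $\mathcal M(\Delta,\Gamma)$ satisfies:

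(a) $\displaystyle\bar R\ge\frac{B_T}{1600\,(1+\log_2t_1)}$ for every $T\ge1$;

(b) $\displaystyle\bar R\ge\frac{L\ln T}{200\,\Delta}$ for every $T\ge(8L/\Delta)^4$.

*Proof:* See Appendix A. ∎

The class is empty when $\Gamma<M\Delta$, so the hypothesis restricts $\Gamma$ only by constant factors. The instances in (a) pay a bonus when the $j$ largest groups are all correct at once. They are informative, but the learner misses the bonus until it either finds it by search or resolves the gap $\Delta$.

## V. A Learning Algorithm with Vetoes

### A. Description of the Algorithm

**Knowledge, Counters and Estimates:** Agent $i$ holds a *default* arm $c_i$, initially arbitrary. No agent needs to know the whole vector $c$. An agent may be *frozen*, which records that it has certified its default. Initially nobody is frozen. Each agent also keeps a list of agents that it has *marked*. Unless told otherwise, an agent plays its default.

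The current epoch supplies a parameter $\ell\ge20$, and we put $w(s)=\sqrt{s\ell}$.

Most slots are organized into *blocks*. A block of length $n$ has $n$ rounds of two slots each, and begins with a set of *active* agents. In the first slot of a round, everyone plays the default. In the second, each active agent plays a proposed arm instead.

Every agent $i$, active or not, computes $Z_i(s)$. This is the sum, over the first $s$ rounds of the block, of its second observation minus its first. Two rules apply after each round of every block:

- Agent $i$ *detects a loss* at the first $s$ with $Z_i(s)<-2w(s)$.
- *Safety rule:* an active agent *withdraws*, that is, becomes inactive, if $Z_i(s)<-4w(s)$.

**Prescribed Actions:** There are four routines.

(i) *Sweep$(G,n)$* improves the default. Its participants are some of the unfrozen agents of $G$. Let $q=|G|$. For each $b\in\mathcal A_G$, in a fixed order, there is a *trial* consisting of $q$ blocks of length $n$.

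1. Each participant $i$ starts the trial active, with proposal $b_i$. A withdrawal lasts until the trial ends.
2. At the end of block $p\in\{1,\dots,q\}$, an active agent withdraws if $Z_i(n)\le(2(q-p)+1)\,w(n)$.
3. Agents still active after the last block set $c_i\leftarrow b_i$.

(ii) *Audit$(m,n)$* certifies the default of group $m$. For each $b\in\mathcal A_{g_m}$ there is one block of length $n$, in which each unfrozen member $i$ starts active with proposal $b_i$. A member that detects a loss at round $\sigma$ withdraws after round $10\sigma$, if it is still active then. At the end of the audit, member $i$ freezes if it detected a loss in every block with $b_i\ne c_i$.

(iii) *Scout$(u)$* lets a given collection of groups explore simultaneously for $u$ slots. In slot $t$, each such group $m$ uses a fresh uniform draw $X_{m,t}\in\mathcal A_{g_m}$, independent across groups. Its unfrozen members play their components of this draw. Each such member $i$ then computes
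$$W_i(b)=\frac{S_m}u\sum_t\mathbf 1\{X_{m,t}=b\}\,r_t^i,\qquad\eta_m=2\sqrt{S_m\ell/u}.$$
If $u\ge S_m\ell$ and all $b$ with $W_i(b)\ge\max_{b'}W_i(b')-2\eta_m$ have the same $i$-th component, agent $i$ makes that component its default and freezes.

(iv) *Beacon$(i,u)$* announces that agent $i$ is frozen. It is one block of length $u$ in which only $i$ can be active. Agent $i$ starts active if it is frozen and has not withdrawn from an earlier beacon of this epoch. It proposes its first arm different from $c_i$. Every agent that detects a loss marks $i$.

**Phase Transition:** Let $U_0$ be the least power of two with $U_0\ge L$, and let $U_{k+1}=U_k^2$. Epoch $k=0,1,\dots$ uses $U=U_k$ and $\ell=\ell_k=20\log_2U_k$. Defaults and frozen status carry over between epochs, while marks are erased.

An epoch has phases $u=1,2,4,\dots,U$. In phase $u$, let $J$ be the number of indices $j$ with $P_j\le u$. The phase has four steps, of which the first three are empty if $J=0$.

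1. Run Beacon$(i,u)$ for each $i\in G_J$.
2. For $j=1,\dots,J$, run Sweep$(G_j,\lfloor u/P_j\rfloor)$. An unfrozen agent of $G_j$ participates unless it has marked every member of $g_j$.
3. For $m=1,\dots,J$, run Sweep$(g_m,\lfloor u/S_m\rfloor)$ with all unfrozen members participating, followed by Audit$(m,\lfloor u/S_m\rfloor)$.
4. Run Scout$(u)$ with the groups $m>J$. This takes $u$ slots even if there are no such groups.

The epoch ends with a *closing audit*: all agents unfreeze, and Audit$(m,\lfloor U/L\rfloor)$ is run for every $m$.

Every routine has a predetermined length. The agents therefore stay synchronized whatever they observe.

### B. Analysis of the Regret

*Theorem 2 (main theorem):* For every partition, every $\mu\in\mathcal M(\Delta,\Gamma)$ and every $T\ge1$, the algorithm above satisfies both
$$R(T)\le C\,B_T\ln^6(LT)\tag{3}$$
and
$$R(T)\le C\,H\ln T+C\,B_T\ln^6(L/\Delta).\tag{4}$$
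The algorithm does not use $\Delta$, $\Gamma$ or $T$.

*Proof:* See Appendices B and C. ∎

In (4), the coefficient of $\ln T$ involves only the gaps at the optimum. Its order improves on (1) by a factor of at least $\Gamma/\Delta\ge M$, and it does not contain the factor $\kappa$ of [9]. The other term stays bounded as $T$ grows, because
$$B_T\le B_\infty:=\max_j\min\Big\{\frac{\Gamma S_j}{\Delta^2},\frac{\sqrt{P_jS_j}}\Delta\Big\},$$
with equality once $T\ge S_1/\Delta^2$.

*Corollary 1:* Let $2M\Delta\le\Gamma\le1/2$. Let $R^*(T)$ be the minimax regret over $\mathcal M(\Delta,\Gamma)$ and all admissible observation laws, for either distributed or centralized algorithms. For every $T$,
$$\frac{B_T}{C\ln(LT)}\le R^*(T)\le C\,B_T\ln^6(LT).$$
For $T\ge(8L/\Delta)^4$,
$$\frac1C\Big(\frac{L\ln T}\Delta+\frac{B_\infty}{\ln(L/\Delta)}\Big)\le R^*(T)\le C\Big(\frac{L\ln T}\Delta+B_\infty\ln^6\frac L\Delta\Big).$$

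*Proof:* Combine Theorems 1 and 2, using $t_1\le\min\{T,L/\Delta^2\}$ and $H\le L/\Delta$. ∎

In the worst case, private errors and the absence of communication therefore cost at most logarithmic factors.

## VI. Illustrative Results

### A. Two Agents

Let two single-agent groups have $K_1\ge K_2$ arms, and suppose that $\Gamma/\Delta\ge\sqrt{K_1}$. Then
$$B_\infty=\max\{K_1,\ K_2\sqrt{K_1}\}/\Delta.$$
The second agent does not increase $B_\infty$ until it has more than $\sqrt{K_1}$ arms. For $K_1=K_2=K$, the value is $K^{3/2}/\Delta$.

For example, take $\Delta=1/K$, $\Gamma=1/2$ and a horizon $T\ge K^4$ that is polynomial in $K$. Each earlier worst-case bound in Table I is then at least of order $K^3$, including the centralized ones. The minimax regret is $\tilde\Theta(K^{5/2})$.

### B. Many Agents

For $N$ single-agent groups with $K$ arms each,
$$B_T=\min\{\Gamma t,\sqrt{K^Nt}\},\qquad t=\min\{T,K/\Delta^2\}.$$
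Until time $K/\Delta^2$, this is the rate of an unstructured bandit with $K^N$ arms. Afterwards the regret grows only logarithmically.

Each additional agent multiplies $B_\infty$ by $\sqrt K$, until $B_\infty$ saturates at $\Gamma K/\Delta^2$. For large teams, the factor $\Gamma/\Delta^2$ in (1) is thus unavoidable. Up to logarithms in $L/\Delta$, however, it is multiplied by neither $N$ nor $\ln T$.

## VII. Conclusions

We have determined the minimax regret of learning from informative global feedback, up to logarithmic factors, for all group structures and horizons. One distributed algorithm attains it without tuning.

We have not optimized the constants or the powers of the logarithms. The coefficient $H$ is optimal in the worst case, and we do not claim that it is optimal on every instance. It remains open whether groups with several members can attain (2) without common random draws.

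## Appendix A: Proof of Theorem 1

We use the following standard facts [16].

- The relative entropy between two laws of a bandit history is the expected sum, under the first law, of the per-slot relative entropies.
- For Bernoulli means $p,p'\in[1/4,3/4]$, we have $\mathrm{kl}(p,p')\le\frac{16}3(p-p')^2$.
- Pinsker's inequality: $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.
- The Bretagnolle–Huber inequality: $\mathbb P(E)+\mathbb Q(E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P,\mathbb Q)}$ for every event $E$.

*(a)* If $j\ge\log_2t_1$, then $P_j\ge t_j$. The $j$-th term of (2) is then $\Gamma t_j$, which is nonincreasing in $j$. So the maximum in (2) is attained at some $j\le1+\log_2t_1$. Fix this $j$ and set
$$\varepsilon=\min\{\Gamma/2,\sqrt{P_j/t_j}\},\qquad\tau=\lceil t_j/(200j)\rceil\le T.$$

Draw $\theta_m\in\mathcal A_{g_m}$ independently and uniformly for $m\le j$, and fix $\theta_m$ arbitrarily for $m>j$. Define
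$$\mu_\theta(a)=\frac14+\Delta\sum_{m=1}^M\mathbf 1\{a_m=\theta_m\}+\varepsilon\,\mathbf 1\{a_m=\theta_m\text{ for all }m\le j\}.$$
This function lies in $\mathcal M(\Delta,\Gamma)$ and takes values in $[1/4,3/4]$. For every $a$,
$$\operatorname{Var}_\theta\mu_\theta(a)\le\frac{2j\Delta^2}{S_j}+\frac{2\varepsilon^2}{P_j}\le\frac{4j}{t_j}.$$

Let $\mathbb P_\theta$ be the law of the first $\tau$ actions under $\mu_\theta$. Let $\mathbb Q$ be their law under the mean function $a\mapsto\mathbb E_\theta\mu_\theta(a)$. These actions depend on only $\tau-1$ rewards, so
$$\mathbb E_\theta\mathrm{KL}(\mathbb Q,\mathbb P_\theta)\le(\tau-1)\cdot\frac{16}3\cdot\frac{4j}{t_j}\le\frac18.$$
By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/4$.

Consider the fraction of the first $\tau$ slots in which $a_m=\theta_m$ for all $m\le j$. Its expectation under $\mathbb Q$, averaged over $\theta$, is $1/P_j\le1/2$. Its averaged expectation under $\mathbb P_\theta$ is therefore at most $3/4$. Every other slot costs at least $\varepsilon$. Hence
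$$\bar R\ge\frac{\varepsilon\tau}4\ge\frac{B_T}{1600j}.$$

*(b)* If $\bar R>\sqrt T$, we are done, because $\sqrt T\ge(8L/\Delta)T^{1/4}\ge2L\ln T/\Delta$. So assume $\bar R\le\sqrt T$.

Fix $\theta$ and let $\mu_0(a)=\frac14+\Delta\sum_m\mathbf 1\{a_m=\theta_m\}$. For $b\ne\theta_m$, let $\mu_{m,b}(a)=\mu_0(a)+2\Delta\mathbf 1\{a_m=b\}$. All these functions lie in the class and take values in $[1/4,3/4]$.

Let $n_{m,b}$ count the slots with $a_m=b$. Applying the Bretagnolle–Huber inequality to the event $\{n_{m,b}>T/2\}$ under $\mu_0$ and $\mu_{m,b}$ gives
$$2\sqrt T\ge\frac{T\Delta}4\exp\Big(-\frac{64}3\Delta^2\,\mathbb E_0n_{m,b}\Big).$$
Since $\sqrt T\Delta/8\ge T^{1/4}$, it follows that $\mathbb E_0n_{m,b}\ge3\ln T/(256\Delta^2)$. The regret under $\mu_0$ is $\Delta\sum_{m,b}\mathbb E_0n_{m,b}$, and this sum has $L-M\ge L/2$ terms. ∎

## Appendix B: Properties of the Routines

### A. Lengths and Concentration

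In any phase, $q=|G_J|$ satisfies $J\le q\le\log_2U=\ell/20$. Phase $u$ has at least $u$ slots and at most
$$(2q^2+6q+1)u\le9(\log_2U)^2u\le\ell^2u\tag{5}$$
slots. The closing audit has at most $2U$ slots. Epoch $k$ therefore has between $U_k$ and $20U_k^3$ slots.

In a block, let $h_s$ be the joint arm in the second slot of round $s$, and put
$$Y(s)=\sum_{s'\le s}\big(\mu(h_{s'})-\mu(c)\big).$$
The regret of the block is $2n\rho(c)-Y(n)$. We call $-Y(n)$ its *shortfall*.

In a run of Scout, let $f_m(b)$ be the mean reward in a slot, conditional on $X_{m,t}=b$ and on the history before the run. It is the same for all slots of the run.

Let $\mathcal E_k$ be the event that, throughout epoch $k$:

- $|Z_i(s)-Y(s)|\le w(s)$ for all blocks, agents and rounds;
- $|W_i(b)-f_m(b)|\le\eta_m$ for all Scout scores computed with $u\ge S_m\ell$.

*Lemma 2:* $\mathbb P(\mathcal E_k^c)\le42U_k^{-16}$.

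*Proof:* The difference $Z_i(s)-Y(s)$ is a sum of $2s$ martingale differences, each with conditional range at most one. By the Azuma–Hoeffding inequality, its absolute value exceeds $x$ with probability at most $2e^{-x^2/s}$. At $x=w(s)$ this is $2e^{-\ell}$.

Next, $u(W_i(b)-f_m(b))$ is a sum of $u$ martingale differences. Each is bounded by $S_m$ and has conditional variance at most $S_m$. By Freedman's inequality [17], the absolute value of the sum exceeds $x$ with probability at most
$$2\exp\Big(-\frac{x^2}{2uS_m+2S_mx/3}\Big).$$
At $x=u\eta_m\le2u$ this is at most $2e^{-\ell}$.

There are $N\le L\le U$ agents, each with at most $20U^3+U^2$ inequalities. A union bound and $e^{-\ell}\le U^{-20}$ finish the proof. ∎

The remaining lemmas of this appendix hold on $\mathcal E_k$, for routines run in epoch $k$.

*Lemma 3:* Every block has the following properties.

(i) Its shortfall is at most $6w(\bar s)$, where $\bar s$ is the last round with an active agent ($\bar s=0$ if there is none).

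(ii) If $Y(s)\ge0$, nobody detects a loss or triggers the safety rule at round $s$.

(iii) If somebody triggers the safety rule at round $s$, every agent has detected a loss by round $s$.

(iv) Suppose that $Y(s)\le-sd$ with $d>0$. If $s>9\ell/d^2$, every agent has detected a loss by round $s$. If $s>25\ell/d^2$, nobody is active after round $s$.

*Proof:* For (i), let $\bar s\ge1$. An agent active in round $\bar s$ has $Z_i(\bar s-1)\ge-4w(\bar s-1)$. Thus $Y(n)=Y(\bar s)\ge-5w(\bar s)-1\ge-6w(\bar s)$.

Claim (ii) follows from $Z_i(s)\ge-w(s)$. Claim (iii) holds because the statistics of two agents differ by at most $2w(s)$. Claim (iv) follows from $Z_i(s)\le-sd+w(s)$. ∎

### B. Improving the Default

*Lemma 4:* During Sweep$(G,n)$, the value $\mu(c)$ never decreases, whoever participates. If every nonparticipant $i\in G$ has $c_i=a_i^*$, then at the end
$$\mu(c)\ge\mu(a_G^*,c_{-G})-2|G|\sqrt{\ell/n}.$$

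*Proof:* Fix a trial and write $w=w(n)$. Let $h$ be the joint arm in which the currently active agents play their proposals and all others play their defaults. Put $v(h)=n(\mu(h)-\mu(c))$. We first show:

$(*)$ *If $v(h)>2(q-p+1)w$ at the start of block $p$, then nobody withdraws in blocks $p,\dots,q$.*

Until a withdrawal occurs, we have $Y(s)\ge0$ in each of these blocks, so the safety rule is not triggered. At the end of each block,
$$Z_i(n)\ge v(h)-w>(2(q-p)+1)w.$$
This exceeds the threshold of block $p$ and of every later block, which proves $(*)$.

Now suppose that some block $p$ starts with a nonempty active set and has no withdrawal, either during it or at its end. Any active agent $i$ then gives
$$v(h)\ge Z_i(n)-w>2(q-p)w\ge0.$$
Either $p=q$, or $(*)$ applies to block $p+1$. In both cases $h$ becomes the default, and it is an improvement.

If there is no such block, then every block with a nonempty active set loses an agent. After $q$ blocks nobody is active, and the default is unchanged. This proves monotonicity.

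Finally, the trial $b=a_G^*$ starts with $h=(a_G^*,c_{-G})$. If $v(h)>2qw$, then $h$ is adopted by $(*)$. Otherwise the claimed inequality already holds. Later trials preserve it. ∎

### C. Certifying the Default

Call the state *sound* if every frozen agent has $c_i=a_i^*$. Sweep and Beacon preserve soundness, since they freeze nobody and change no frozen default.

*Lemma 5:* Suppose that Audit$(m,n)$ starts in a sound state.

(i) It ends in a sound state.

(ii) If $c_m=a_m^*$ and $n>9\ell/\Delta^2$, all members of $g_m$ end frozen.

(iii) If $c=a^*$ and no member of $g_m$ starts frozen, the block for $b\ne a_m^*$ has shortfall at most $60\ell/\rho(b,a_{-m}^*)$. The block for $a_m^*$ has shortfall zero.

*Proof:* In an audit, an agent withdraws only after it has detected a loss.

(i) In the block $b=a_m^*$, the second-slot arm is $(a_m^*,c_{-m})$ until somebody withdraws. This arm is at least as good as $c$. By Lemma 3(ii), nobody ever detects a loss in this block. So a member with $c_i\ne a_i^*$ does not freeze.

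(ii) Let $i$ be unfrozen and let $b_i\ne c_i$. Until $i$ detects a loss it stays active, so $Y$ decreases by at least $\Delta$ per round. By Lemma 3(iv), it detects a loss by round $n$.

(iii) Let $d=\rho(b,a_{-m}^*)$ and $s_0=\lfloor9\ell/d^2\rfloor+1\le10\ell/d^2$. We claim that $\bar s\le10s_0$. This is clear if $n\le s_0$. Otherwise it suffices to show that everybody detects a loss by round $s_0$.

If nobody withdraws before round $s_0$, this follows from Lemma 3(iv). Suppose instead that the first withdrawal comes after a round $s<s_0$. For $\sigma\le s$ we have $Y(\sigma)=-\sigma d$. A detection at such a round requires $\sigma d>w(\sigma)$, and hence $10\sigma>10\ell/d^2\ge s_0$. The first withdrawal is therefore due to the safety rule, and Lemma 3(iii) applies.

By Lemma 3(i), the shortfall is at most $6w(10s_0)\le60\ell/d$. In the block for $a_m^*$, only $c$ is played. ∎

*Lemma 6:* Scout$(u)$ preserves soundness. If it starts in a sound state, group $m$ takes part, and $u>64S_m\ell/\Delta^2$, then all members of $g_m$ end frozen.

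*Proof:* By soundness, the draw $X_{m,t}=a_m^*$ makes the group play $a_m^*$. The actions of the other groups are independent of this draw. Hence $a_m^*$ maximizes $f_m$. Whenever $u\ge S_m\ell$, its score is therefore within $2\eta_m$ of the largest score. This proves soundness.

If $i$ is unfrozen and $b_i\ne a_i^*$, then $f_m(b)\le f_m(a_m^*)-\Delta$. The condition on $u$ gives $\Delta>4\eta_m$, so $W_i(b)<W_i(a_m^*)-2\eta_m$. Thus $i$ freezes. ∎

*Lemma 7:* Only frozen agents get marked. Suppose that the state is sound and the whole group of agent $i$ is frozen. Then Beacon$(i,u)$ has shortfall at most
$$\min\{\Gamma u,\ 6\sqrt{u\ell},\ 31\ell/\Delta\}.$$
If also $u>9\ell/\Delta^2$, every agent has marked $i$ by the end of the block.

*Proof:* The beacon of an unfrozen agent has $Y\equiv0$, so nobody marks it.

If the whole group is frozen at $a_m^*$, then $Y$ decreases by at least $\Delta$ in each round in which $i$ is active. Lemma 3(iv) gives $\bar s\le\min\{u,26\ell/\Delta^2\}$. The shortfall bound follows from Lemma 3(i) and the trivial bound $\Gamma u$.

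If $i$ withdraws from this beacon or withdrew from an earlier one, everybody has marked it by Lemma 3(iii). Otherwise $i$ is active for all $u$ rounds, and Lemma 3(iv) applies. ∎

## Appendix C: Proof of Theorem 2

Call epoch $k$ *clean* if $\mathcal E_{k-1}\cap\mathcal E_k$ holds, where $\mathcal E_{-1}$ is the sure event. Epoch $0$ starts with nobody frozen, and so does every closing audit. By Lemmas 5 and 6, the state is therefore sound throughout a clean epoch.

In Steps 1–3 we fix a clean epoch. The regret of a period means the sum of $\rho(a(t))$ over its slots.

**Step 1: When the groups freeze.** Put $u_m=S_m\ell^3/\Delta^2$. We claim that all members of $g_m$ are frozen after any phase with $u\ge u_m$.

For $m>J$ this is Lemma 6. For $m\le J$, put $n=\lfloor u/S_m\rfloor\ge\ell^3/(2\Delta^2)$. Since $|g_m|\le\ell/20$, we have $2|g_m|\sqrt{\ell/n}<\Delta$. By Lemma 4 and Definition 1, Sweep$(g_m,n)$ ends with $c_m=a_m^*$. Lemma 5(ii) then proves the claim.

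Let $j(u)$ be the number of groups with $u<2u_m$. These are the groups $1,\dots,j(u)$. By the claim applied to phase $u/2$, every other group is entirely frozen at the start of phase $u$. Define
$$\varphi(u)=\min\Big\{\Gamma u,\ \ell^{3/2}\sqrt{P_{j(u)}u}\Big\},$$
with $\varphi(u)=0$ if $j(u)=0$. If $u\le T$ and $j=j(u)\ge1$, then $u\le2\ell^3t_j$. Consequently
$$\varphi(u)\le2\ell^3B_T\qquad\text{for }u\le T.\tag{6}$$

**Step 2: The regret of a phase.** For $u\le T$ we show that
$$u\,\rho(c)\le\varphi(u)\quad\text{at the end of phase }u,\tag{7}$$
and that the phase has regret at most $C\ell^5B_T$.

Let $j^*\le j(u)$ be the largest index of a group with an unfrozen member at the start of the phase. Put $j^*=0$ if there is none.

If $j^*>J$, then $P_{j(u)}>u$, so $\varphi(u)=\Gamma u$. Both claims then follow from $\rho\le\Gamma$, (5) and (6).

Assume now that $j^*\le J$. Only defaults are played in Scout, and $\mu(c)$ never decreases during the phase.

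If $j^*=0$, then $c=a^*$ and (7) holds. Otherwise $g_{j^*}$ has an unfrozen member, whom nobody has marked. Nobody freezes during the first two steps of the phase. Hence every unfrozen agent participates in the sweep over $G_{j^*}$, and every other agent is correct. After that sweep, Lemma 4 gives
$$\rho(c)\le\frac\ell{10}\sqrt{2\ell P_{j^*}/u}\le\ell^{3/2}\sqrt{P_{j(u)}/u}.$$
Together with $\rho(c)\le\Gamma$, this proves (7).

The regret of the phase is at most $\ell^2u$ times the initial value of $\rho(c)$, plus the shortfalls of its blocks. For $u\ge2$, the first part is at most $2\ell^2\varphi(u/2)$, by (7) for the preceding phase. For $u=1$ it vanishes, because then $J=j^*=0$. We split the shortfalls by the index $m\le J$.

*Indices $m\le j(u)$.* Let $q=|G_J|$. By Lemma 3(i), the sweep over $G_m$ has total shortfall at most
$$qP_m\cdot6\sqrt{\ell u/P_m}=6q\sqrt{\ell P_mu}.$$
The same bound holds for the sweep over $g_m$, for its audit, and for the beacons of its members taken together. The sum over these indices is at most $24q^2\sqrt{\ell P_{j(u)}u}$. It is also at most $\Gamma\ell^2u$. So it is at most $\ell^2\varphi(u)$.

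*Indices $m>j(u)$.* Group $m$ is entirely frozen, and $u\ge2u_m>9\ell/\Delta^2$. By Lemma 7, everyone has marked all its members once the beacons end. Nobody is then active in the sweeps over $G_m$ and $g_m$, or in the audit of $g_m$. Only beacons contribute. There are at most $\ell$ of them, and each has shortfall at most $31\ell y_T$ by Lemma 7.

By (6) and Lemma 1, the regret of the phase is at most $C\ell^5B_T$.

**Step 3: The regret of an epoch.** A phase $u$ that begins by time $T$ has $u\le T$, because the earlier phases take at least $u-1$ slots. An epoch has at most $\ell$ phases. Those that begin by time $T$ therefore cost at most $C\ell^6B_T$ in total.

Call the epoch *long* if $U\ge L\ell^3/\Delta^2$. In a clean long epoch, Step 1 gives $c=a^*$ before the closing audit. By Lemma 5, that audit freezes every agent and has regret at most $60\ell H$.

Now consider the closing audit of any clean epoch, and suppose that it begins by time $T$. Then $U\le T$. By (7), its regret is at most $2\varphi(U)$ plus its shortfalls. By Lemma 3(i), the shortfalls sum to at most
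$$\min\{\Gamma U,\ 6\sqrt{\ell LU}\}.$$
If the epoch is not long, this is at most $6\ell^2L/\Delta$. If it is long, the shortfalls sum to at most $60\ell H\le60\ell L/\Delta$. In both cases their sum is at most $C\ell^2y_T$.

By (6) and Lemma 1, we conclude that
$$\text{a clean epoch }k\text{ has regret at most }C\ell_k^6B_T\text{ up to time }T.\tag{8}$$

**Step 4: Failures.** Whenever $\mathcal E_k$ fails, charge $\Gamma$ for every slot of epochs $k$, $k+1$ and $k+2$. By Lemmas 1 and 2, the expected total charge is at most
$$\Gamma\sum_k42U_k^{-16}\cdot60U_k^{12}\le C\Gamma\le CB_T.$$
An uncharged epoch is clean, and so is its predecessor if it has one.

**Step 5: Summation.** An epoch $k\ge1$ that begins by time $T$ has $U_{k-1}\le T$, and hence $\ell_k\le40\log_2T$. Also $\ell_0\le20\log_2(2L)$. Since $\ell_{k+1}=2\ell_k$, summing (8) and adding the charge of Step 4 proves (3).

For (4), let $k_0$ be the least index such that all epochs $k\ge k_0$ are long. If $k_0\ge1$, then $U=U_{k_0-1}$ satisfies
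$$U<\frac{L(20\log_2U)^3}{\Delta^2}\le\frac{CL\sqrt U}{\Delta^2}.$$
It follows that $\ell_{k_0}\le C\ln(L/\Delta)$, and this also holds when $k_0=0$. By (8), the uncharged epochs $k\le k_0$ contribute at most $CB_T\ln^6(L/\Delta)$.

An uncharged epoch $k>k_0$ follows a clean long epoch, so it starts with every agent frozen at $a^*$. Its only regret comes from the beacons and the closing audit. The closing audit costs at most $60\ell_kH$.

Each active round of agent $i$'s beacon costs the same amount $d_i$, namely the gap of its deviation from $a^*$. By Lemma 3(iv), agent $i$ is active for at most $26\ell_k/d_i^2$ rounds in its first beacon with $u>25\ell_k/d_i^2$, and in no later beacon. Its earlier beacons have total length at most $50\ell_k/d_i^2$. Its beacons therefore cost at most $76\ell_k/d_i$.

Different agents use different deviations, so $\sum_i1/d_i\le H$. The epoch thus has regret at most $136\ell_kH$. The values $\ell_k$ of the epochs $k\ge1$ that begin by time $T$ sum to at most $80\log_2T$. Adding the charge of Step 4 proves (4). ∎
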